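# On Memoryless Subgame Perfect Equilibria in Turn-Based Reachability Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiplayer turn-based timed games with reachability objectives, the constrained existence of a subgame perfect equilibrium (SPE) is known to be EXPTIME-complete. We ask for a pure SPE that is *memoryless*: each move is an arbitrary function of the current location and clock values. We prove that this problem is NP-complete with one clock, undecidable with two clocks, and $\Sigma^2_1$-complete with three or more. The lower bounds hold for two players and acyclic automata. In particular, one can construct a two-player game with three clocks that has a memoryless SPE won by the second player alone if and only if the continuum hypothesis holds.

**Keywords:** turn-based timed games · subgame perfect equilibria · memoryless strategies · constrained existence problem · continuum hypothesis

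## 1 Introduction

**Games.** A system whose components pursue their own goals can be modeled by a *multiplayer non zero-sum game* on a graph. Its stable behaviors are described by equilibria. *Subgame perfect equilibria* (SPEs) are those that remain stable after every history. A game usually has many SPEs, so one asks for an SPE with prescribed winners and losers. This is the *constrained existence problem*.

One also wants the equilibrium to be simple. The most basic requirement is that it be *memoryless*, so that a player only has to look at the current state. In economics, this requirement underlies the notion of Markov perfect equilibrium [15].

**Timed games.** In a game played on a timed automaton [2], a state consists of a location and a real value for each clock. Brihaye and Goeminne [6] proved that the constrained existence problem for SPEs in turn-based reachability timed games is EXPTIME-complete. Their key step is that every SPE can be made *uniform*, that is, made to act alike after bisimilar histories, without changing its winners. The timed game can then be replaced by its finite region game.

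This uniformization selects representatives of histories, so it may turn a memoryless SPE into one that uses memory. We study what happens when memory is not allowed. To our knowledge, this question has not been considered before.

**Main contributions and organization of the paper.** We determine for which numbers of clocks the constrained existence of a pure memoryless SPE is decidable.

| Clocks | Constrained existence of a memoryless SPE | |
|---|---|---|
| $\ge 3$ | $\Sigma^2_1$-complete | Theorem 1 |
| $2$ | undecidable, also for piecewise affine strategies | Theorem 2 |
| $1$ | NP-complete | Theorem 3 |

The upper bounds hold for any number of players. The lower bounds use two players, acyclic automata and only the constants $0$ and $1$. Thus, from two clocks on, no computable finite abstraction can take the place of the region game.

The class $\Sigma^2_1$, existential third-order arithmetic, contains the whole arithmetical and analytical hierarchies. Theorem 1 uses the fact that, as in [6], strategies are arbitrary functions. Its proof yields a single game for which the answer is equivalent to the continuum hypothesis (Corollary 1). Theorem 2 shows that undecidability persists for strategies with a finite description.

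Section 2 gives the definitions. Section 3 shows that the way a memoryless SPE breaks ties can encode arbitrary sets of reals, and that subgame perfection can enforce constraints on these sets. Section 4 treats three clocks, and Section 5 treats two clocks and one clock. The abstraction used for one clock is proved correct in Appendix A.

**Related works.** With unrestricted memory, the constrained existence of an SPE in finite reachability games is PSPACE-complete [5]. Nash equilibria in timed games are studied in [4]. Memoryless randomized SPEs always exist in finite reachability games [1]. The dependence of bisimulation invariance on the model of strategies is studied in [9], for Nash equilibria in concurrent games.

The closest work on the memoryless decision problem is by Ummels and Wojtczak [17]. In finite stochastic games, they show that the constrained existence of a pure Nash equilibrium is undecidable, and that it becomes NP-complete for pure memoryless strategies. In timed games the same restriction has the opposite effect. We borrow from their hardness proof the idea of reading a truth assignment off a memoryless strategy.

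Other NP problems are known to become undecidable on finitely presented infinite structures [14], and independence from ZFC is known for games defined by counter automata [8]. Section 4 is inspired by the equations over sets of integers of Jeż and Okhotin [13]. It also uses the wrapping of clocks [11] and the algebraic treatment of quantifiers [10]. In Section 5 the equilibrium chooses durations that act like the parameters of [3].

## 2 Preliminaries

We work in ZFC and use the model of [6]. Edge labels play no role and are omitted.

**Reachability games.** A *reachability game* consists of a directed graph $(V,E)$ in which every vertex has a successor, an initial vertex $v_0$, a finite set $\Pi$ of players, a partition $(V_i)_{i\in\Pi}$ of $V$, and target sets $F_i\subseteq V$. We write $\mathrm{Succ}(v)$ for the set of successors of $v$. A *play* is an infinite path and a *history* is a finite one. The *gain* $g_i(\rho)$ is $1$ if the play $\rho$ visits $F_i$, and $0$ otherwise. With two players we write gain profiles as words, so $01$ means that only Player 2 wins.

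A *strategy* of Player $i$ chooses a successor after each history from $v_0$ that ends in $V_i$. A strategy profile is an *SPE* if there is no history from $v_0$ after which a player can increase his gain by changing his own strategy alone. Gains are evaluated on the whole play, including that history.

A *memoryless profile* is a map $\sigma:V\to V$ with $\sigma(v)\in\mathrm{Succ}(v)$ for all $v$. We write $g^\sigma(v)$ for the gain profile of the play $v\,\sigma(v)\,\sigma^2(v)\cdots$. The gain profile of $\sigma$ is $g^\sigma(v_0)$. A *memoryless SPE* is a memoryless profile that is an SPE. Deviations may use memory.

**Timed games.** A *timed automaton* has a finite set $L$ of locations, an initial location $\ell_0$, finitely many clocks and finitely many transitions between locations. Each transition has a label $[\gamma;Y]$. The *guard* $\gamma$ is a conjunction of comparisons between a clock and a natural number, and $Y$ is a set of clocks to be reset.

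A vertex is a pair $(\ell,\nu)$, where $\nu$ gives each clock a non-negative real value. A transition $[\gamma;Y]$ from $\ell$ to $\ell'$ yields an edge from $(\ell,\nu)$ to $(\ell',[Y\leftarrow0](\nu+d))$ for every $d\ge0$ with $\nu+d\models\gamma$. The initial vertex is $(\ell_0,\mathbf 0)$.

Giving each location an owner, and each player a set of target locations, defines a *reachability timed game*, provided every vertex has a successor. The game is *acyclic* if the only cycles of the automaton are self-loops on locations with no other outgoing transition.

A set of vertices, or of pairs of vertices, is *semilinear* if, for fixed locations, it is defined by a Boolean combination of linear inequalities with rational coefficients. A memoryless profile is *piecewise affine* if its graph is semilinear.

**Third-order arithmetic.** A $\Sigma^2_1$ formula has the form $\exists\mathcal X_1\cdots\exists\mathcal X_m\,\psi$. The $\mathcal X_j$ range over subsets of $\mathcal P(\mathbb N)$, and $\psi$ is a formula of second-order arithmetic that may use atoms $A\in\mathcal X_j$. The class $\Sigma^2_1$ consists of the sets of natural numbers defined by such formulas. Completeness refers to computable many-one reductions.

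**Studied problem.**

**Definition 1 (Memoryless constrained existence problem).** Given a reachability timed game and $p^-,p^+\in\{0,1\}^\Pi$, is there a memoryless SPE $\sigma$ with $p^-\le g^\sigma(v_0)\le p^+$?

## 3 Memoryless SPEs and timed circuits

In this section we characterize memoryless SPEs by a local condition. We then introduce a satisfiability problem from which all our lower bounds are derived.

### 3.1 A local characterization

A vertex $v\in V_i$ is *live* if some history from $v_0$ to $v$ contains no vertex of $F_i$. The following lemma is the usual one-shot deviation principle.

**Lemma 1.** *A memoryless profile $\sigma$ is an SPE if and only if $g_i^\sigma(v')\le g_i^\sigma(v)$ for every player $i$, every live $v\in V_i$ and every $v'\in\mathrm{Succ}(v)$.*

*Proof.* If the inequality fails, take a history witnessing that $v$ is live. After it, Player $i$ gains by moving to $v'$ and then following $\sigma$.

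Conversely, suppose that Player $i$ has a profitable deviation after a history ending in $\rho_0$. This history avoids $F_i$, and $g_i^\sigma(\rho_0)=0$. Let $\rho_0\cdots\rho_n$ be the deviating play up to its first visit to $F_i$. Since $g_i^\sigma(\rho_n)=1$, some $j<n$ has $g_i^\sigma(\rho_j)=0$ and $g_i^\sigma(\rho_{j+1})=1$. Then $\rho_{j+1}\ne\sigma(\rho_j)$, so $\rho_j\in V_i$. This vertex is live and violates the inequality. ∎

The region game does not preserve memoryless SPEs, even with one clock.

**Example 1.** Player 1 owns four locations $\ell_0,h,\ell_1,\ell_2$, and $\ell_i$ is the target of Player $i$ for $i=1,2$. There is a transition $\ell_0\to h$ with guard $x>0$, and there are unguarded transitions $h\to\ell_i\to h$. The clock is never reset.

From $(h,a)$, wait one time unit, go to $\ell_1$ or $\ell_2$ according to the parity of $\lfloor a\rfloor$, and return at once. This is a memoryless SPE with gain profile $11$. The region game has a single reachable vertex with location $h$, so none of its memoryless profiles visits both targets.

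### 3.2 Timed circuits

**Definition 2 (Timed circuit).** A *timed circuit* is a timed automaton without cycles whose locations are divided into *existential gates*, *universal gates*, *tests* and *variables*, subject to the following conditions.

1. The initial location is a gate. Transitions from universal gates lead to gates. Transitions from existential gates lead to gates or tests.
2. A test has at most one *positive* transition, at most one *negative* transition, and no other. These lead to variables.
3. A variable $X$ has no outgoing transition, and some clock $c_X$ is reset by every transition entering $X$.

An *interpretation* is any set $I$ of vertices located at variables. Given $I$, truth is defined by induction on the acyclic automaton.

- A vertex at a test is true if some successor along the positive transition is in $I$ and no successor along the negative transition is in $I$. A missing transition imposes no condition.
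- A vertex at an existential gate is true if some successor is true.
- A vertex at a universal gate is true if all its successors are true.

The interpretation *satisfies* the circuit if the initial vertex is true.

### 3.3 Existence of a memoryless SPE

**Proposition 1.** *From a timed circuit one can construct, in polynomial time, an acyclic two-player reachability timed game with the same clocks such that the circuit is satisfiable if and only if the game has a memoryless SPE with gain profile $01$. If a semilinear interpretation satisfies the circuit, this SPE can be chosen piecewise affine.*

*Proof.* Add four sinks $s_{00},s_{01},s_{10},s_{11}$, owned by Player 1. Each has a self-loop $[x\ge1;\{x\}]$ for some clock $x$. The only targets are sinks, chosen so that a play ending in $s_p$ has gain profile $p$. For each variable $X$, add locations $X^1,X^2,X^3$.

Owners and transitions are given below. The added transitions reset no clock, and those leading to sinks are unguarded.

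| Location | Owner | Transitions |
|---|---|---|
| universal gate | 1 | those of the circuit; to $s_{01}$ |
| existential gate | 2 | those of the circuit; to $s_{11}$ |
| test | 1 | the positive one (to $s_{01}$ if there is none); the negative one, redirected from its variable $X$ to $X^3$; to $s_{00}$ |
| $X$ | 1 | to $s_{01}$; to $s_{00}$ |
| $X^1$ | 2 | to $X$ with guard $c_X=0$; to $s_{10}$ |
| $X^2$ | 1 | to $X^1$ with guard $c_X=0$; to $s_{11}$ |
| $X^3$ | 2 | to $X^2$ with guard $c_X=0$; to $s_{00}$ |

By Lemma 1, a memoryless profile is an SPE exactly when, at every reachable vertex, it selects a successor that maximizes the owner's gain. At a reachable vertex $(X^3,\nu)$ we have $\nu(c_X)=0$. Hence the chain $X^3,X^2,X^1,X$ can be followed, and only without delay.

*From an SPE to an interpretation.* Let $\sigma$ be a memoryless SPE with gain profile $01$. Let $I$ be the set of vertices at variables from which $\sigma$ moves to $s_{01}$. We prove by induction that every reachable vertex at a test or gate with gain profile $01$ is true.

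First consider a reachable vertex $(X^3,\nu)$. Player 1 wins from $(X^2,\nu)$, because he can move to $s_{11}$. So $g^\sigma(X^3,\nu)\neq01$. If $(X,\nu)\in I$, then Player 2 must move from $X^1$ to $X$, so Player 1 must move from $X^2$ to $s_{11}$, so Player 2 must move from $X^3$ to $X^2$. In that case $g^\sigma(X^3,\nu)=11$.

Now let a vertex at a test have gain profile $01$. Its chosen successor is located neither at $s_{00}$ nor at any $X^3$. So if there is a positive transition, it is taken and leads into $I$. Moreover, Player 1 loses from every successor, so no successor along the negative transition of the circuit is in $I$. The vertex is therefore true.

Finally, Player 2 wins from every reachable vertex at a gate. At existential gates he can move to $s_{11}$, and at universal gates this follows by induction. If a vertex at an existential gate has gain profile $01$, so does its chosen successor, which is then a true successor in the circuit. If a vertex at a universal gate has gain profile $01$, then Player 1 loses from all its successors. They all have gain profile $01$, so those in the circuit are true.

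*From an interpretation to an SPE.* Let $I$ satisfy the circuit. For $\nu(c_X)=0$, choose the following moves. The resulting gain profiles are in parentheses.

| | at $X$ | at $X^1$ | at $X^2$ | at $X^3$ |
|---|---|---|---|---|
| $(X,\nu)\in I$ | $s_{01}$ (01) | $X$ (01) | $s_{11}$ (11) | $X^2$ (11) |
| $(X,\nu)\notin I$ | $s_{00}$ (00) | $s_{10}$ (10) | $X^1$ (10) | $s_{00}$ (00) |

Each of these moves is optimal for its owner. The vertices at these locations with $\nu(c_X)\ne0$ are unreachable, and we send them to a sink.

At a test, if some negative successor $(X,\nu)$ is in $I$, move to $(X^3,\nu)$, so that Player 1 wins. Otherwise he loses from all successors, and any move is optimal. In that case choose a successor with gain profile $01$ if the vertex is true, and $s_{00}$ if it is false.

At an existential gate, move to a true successor if there is one, and to $s_{11}$ otherwise. At a universal gate, move to a false successor if there is one, and to $s_{01}$ otherwise. By induction, true vertices at gates have gain profile $01$ and false ones have $11$. Thus Player 2 always wins at his gates, and Player 1 loses at one of his gates only if he loses from all its successors. We have obtained a memoryless SPE with gain profile $01$.

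The semilinear sets are those definable without parameters in $(\mathbb R,+,<,1)$. If $I$ is semilinear, then so are the set of true vertices and the set of moves allowed above. A definable family of nonempty sets in this structure has a definable choice function [7, Ch. 6]. This gives a piecewise affine SPE. ∎

### 3.4 Defining sets of reals

Assume that there are at least two clocks, $x$ and $y$. Let $\bar x$ be the set of all clocks other than $x$. Let $\hat a$ be the valuation with $x=a$ and all other clocks $0$.

An *$x$-variable* is a variable $X$ whose incoming transitions all reset $\bar x$. We identify it with the set $\{a\in[0,1]:(X,\hat a)\in I\}$. A gate $\ell$ *defines* a set $D\subseteq[0,1]$, which may depend on $I$, if for all $a\in[0,1]$ the vertex $(\ell,\hat a)$ is true exactly when $a\in D$. Complements are taken in $[0,1]$. Put
$$\mathrm{Lim}(D)=\{a\in[0,1] : D\cap[b,a)\ne\emptyset\text{ for all }b\in[0,a)\}.$$
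This set consists of $0$ and the points that $D$ approaches from the left.

**Lemma 2.** *Gates can define the $x$-variables, their complements, and the intervals with endpoints in $\{0,1\}$. Definable sets are closed under union, intersection and $\mathrm{Lim}$. Every finite conjunction of constraints $D=[0,1]$ and $D\neq\emptyset$ on definable sets is expressed by a circuit.*

*Proof.* For $X$ or $X^c$, use an existential gate with a transition $[y=0;\emptyset]$ to a test. The test has a single transition $[y=0;\bar x]$ to $X$, positive or negative respectively. For an interval $J$, use an existential gate with guard $y=0\wedge x\in J$ leading to a universal gate without transitions. For union and intersection, use an existential or universal gate with transitions $[y=0;\emptyset]$.

If $\ell_D$ defines $D$, then $\mathrm{Lim}(D)$ is defined by the chain of gates
$$\forall\xrightarrow{[x=1;\{x\}]}\forall\xrightarrow{[y<1;\emptyset]}\exists\xrightarrow{[y<1;\bar x]}\ell_D .$$
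Indeed, from $\hat a$ the first two transitions lead exactly to the valuations with $x=b$ and $y=1-a+b$, for $b\in[0,a)$. The third then leads exactly to the valuations $\hat c$ with $c\in[b,a)$.

At valuation $\mathbf 0$, a universal or existential gate with a transition $[x\le1;\bar x]$ to $\ell_D$ expresses $D=[0,1]$ or $D\ne\emptyset$ respectively. An initial universal gate with transitions $[x=0;\emptyset]$ forms the conjunction. ∎

In particular, we can express $A\subseteq D$ whenever $A^c$ and $D$ are definable. Exchanging $x$ and $y$ gives the same tools for *$y$-variables*, and constraints of both kinds can be conjoined.

## 4 Games with three clocks

In this section we prove our main result.

**Theorem 1.** *The memoryless constrained existence problem is $\Sigma^2_1$-complete. Hardness holds for acyclic games with two players, three clocks and prescribed gain profile $01$.*

We first show that three clocks can express equations between sets of reals involving addition. We then use such equations to define Cantor sets. Their sums encode tuples of subsets of $\mathbb N$, of any fixed length, in a single clock.

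### 4.1 Equations over sets of reals

For subsets $S,T,A,A'$ of $[0,1]$, define
$$\begin{aligned}
S-T&=\{a\in[0,1]: a+b\in S\text{ for some }b\in T\},\\
\mathrm{Sum}(S,T;A,A')&=\{b+c\le1 : b\in S,\ c\in T,\ A\cap(b,b+c)=\emptyset,\ A'\cap(c,b+c)=\emptyset\}.
\end{aligned}$$
Write $S+T$ for $\mathrm{Sum}(S,T;\emptyset,\emptyset)$. A *term* is built from set variables, $\{0\}$ and $\{1\}$ using the Boolean operations, $\mathrm{Lim}$, $-$ and $\mathrm{Sum}$. A *system* is a finite set of inclusions between terms.

**Lemma 3.** *From a system one can compute a three-clock circuit that is satisfied by an interpretation exactly when its $x$-variables form a solution.*

*Proof.* For $0\le b\le a\le1$, let $\langle a,b\rangle$ be the valuation $(x,y,z)=(a,b,0)$, so that $\hat a=\langle a,0\rangle$. We use the following chains of transitions.

| Name | Transitions | Effect |
|---|---|---|
| fst | $[z=0;\{y\}]$ | $\langle a,b\rangle\mapsto\hat a$ |
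| snd | $[y=1;\{x\}]\ [z=1;\{y,z\}]$ | $\langle a,b\rangle\mapsto\hat b$ |
| dif | $[x=1;\{x\}]\ [y=1;\{y,z\}]$ | $\langle a,b\rangle\mapsto\widehat{a-b}$ |
| add | $[x\le1;\{z\}]$ | $\hat a\mapsto\langle a+b,b\rangle$, any $b\in[0,1-a]$ |
| $\mathrm{pick}_\gamma$ | $[x=1;\{x\}]\ [\gamma\wedge z\le1;\{y\}]\ [z=1;\{z\}]$ | $\langle a,b\rangle\mapsto\langle a,b'\rangle$ |

The middle transition of $\mathrm{pick}_\gamma$ is taken at a time $1-b'$ with $b'\in[0,a]$. The valuation is then $(a-b',\,1+b-b',\,1-b')$. Hence $b'$ ranges over

- $[0,a]$ if $\gamma$ is trivial,
- $(b,a)$ if $\gamma$ is $x>0\wedge y<1$,
- $(0,b)$ if $\gamma$ is $y>1\wedge z<1$.

A chain whose gates are all existential, or all universal, quantifies accordingly over its results. Gates with guards $z=0$ form conjunctions and disjunctions at a valuation $\langle a,b\rangle$.

We construct gates for each term and its complement by induction. Lemma 2 handles the base cases, union, intersection and $\mathrm{Lim}$. For $S-T$, follow add existentially, then check $S$ after fst and $T$ after snd. For $\mathrm{Sum}(S,T;A,A')$, pick $b\in[0,a]$ existentially and check the four conditions
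$$b\in S,\qquad a-b\in T,\qquad\forall b'\in(b,a):\ b'\in A^c,\qquad\forall b'\in(0,b):\ a-b'\in(A')^c$$
using snd, dif and universal picks. For the complement of a compound term, exchange existential and universal in the newly added gates and complement their arguments. Lemma 2 then expresses the inclusions. ∎

**Example 2.** Consider the system
$$T\subseteq\{0\}^c,\qquad\{0\}^c\subseteq T+[0,1],\qquad X+T\subseteq X^c,\qquad X^c+T\subseteq X.$$
It has a solution. Take $T=\{\pi^{-n}:n\ge1\}$, which is a basis of a free abelian subgroup of $\mathbb R$, and choose a representative in each coset of that subgroup. Let $X$ contain the points of $[0,1]$ whose difference from their representative has an even sum of coordinates.

In every solution, $T$ contains arbitrarily small positive numbers. By Steinhaus' theorem, the differences of a measurable set of positive measure cover a neighborhood of $0$. So $X$ cannot be Lebesgue measurable. In the proof of Proposition 1, $X$ is read directly off the moves of the SPE. The resulting game therefore has memoryless SPEs with gain profile $01$, but none of them is a Borel function.

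### 4.2 Defining Cantor sets

Fix a base $B\ge4$. For $D\subseteq\{0,\dots,B-2\}$ with $0\in D$, let
$$K_D=\Big\{\sum_{n\ge0}d_nB^{-n-1}: d_n\in D\text{ for all }n\Big\}.$$
We first define the numbers with a single nonzero digit. Take variables $G_1,\dots,G_{B-1}$. Write $H$ for their union, and let $G_B$ be another name for $G_1$.

**Lemma 4.** *Consider the system stating that $G_1,\dots,G_{B-1}$ are pairwise disjoint, that $0\notin H$ and $1\in G_1$, and that*
$$G_{d+1}\subseteq\mathrm{Sum}(G_d,G_1;H,G_1)\qquad(1\le d<B).$$
*Its unique solution is $G_d=\{dB^{-n}:n\ge0\}\cap[0,1]$ for $1\le d<B$.*

*Proof.* These sets form a solution, as the decompositions $(d+1)B^{-n}=dB^{-n}+B^{-n}$ show.

Conversely, take any solution and any $e_B\in G_1$. Applying the inclusions for $d=B-1,\dots,1$ gives decompositions $e_{d+1}=e_d+c_d$ with $e_d\in G_d$ and $c_d\in G_1$. All these numbers are positive. Moreover, $e_1<\dots<e_B$ are consecutive elements of $H$, and $c_d$ is the greatest element of $G_1$ strictly below $e_{d+1}$.

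By disjointness, that greatest element is $e_1$. Hence $e_d=de_1$ for all $d$, and $e_1=e_B/B$. Starting from $e_B=1$ and iterating determines all the sets $G_d$ on $(0,1]$. ∎

**Lemma 5.** *Let the $G_d$ be as in Lemma 4, and put $H_D=\big(\bigcup_{d\in D\setminus\{0\}}G_d\big)\setminus\{1\}$. Then $K_D$ is the unique solution $X$ of*
$$X=\{0\}\cup H_D\cup\big(\mathrm{Sum}(H_D,X;H,\emptyset)\setminus H\big),\qquad\mathrm{Lim}(X)\subseteq X.$$

*Proof.* We use base-$B$ expansions that do not end in an infinite run of the digit $B-1$. For $a\in(0,1)$, the first nonzero term of the expansion is $\mathrm{lead}(a)=\max(H\cap[0,a])$. The equation says exactly that $0\in X$, that $1\notin X$, and that for all $a\in(0,1)$,
$$a\in X\iff\mathrm{lead}(a)\in H_D\ \text{ and }\ a-\mathrm{lead}(a)\in X.$$
The set $K_D$ has these properties and is closed, so it is a solution.

Let $X$ be any solution. Removing leading terms one after another shows that every digit of an element of $X$ is in $D$, so $X\subseteq K_D$. By induction on the number of nonzero digits, $X$ contains all elements of $K_D$ with a finite expansion. Every other element of $K_D$ is approached from the left by its truncations, so it lies in $\mathrm{Lim}(X)\subseteq X$. ∎

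### 4.3 Complexity results

**Proposition 2.** *From a $\Sigma^2_1$ sentence one can compute a system that has a solution if and only if the sentence is true.*

*Proof.* We first rewrite the sentence as an existential second-order sentence over $(\mathcal P(\mathbb N),\subseteq)$. Numbers are represented by singletons, and membership by inclusion. We quantify existentially over relations giving zero, successor, addition and multiplication on the singletons, and assert the Peano axioms with induction for all sets. This assertion is first-order over $(\mathcal P(\mathbb N),\subseteq)$. By Dedekind's categoricity theorem, it forces a copy of standard arithmetic, in which the original sentence can be stated.

We obtain a sentence $\exists R_1\cdots\exists R_m\,\varphi$, where $\varphi$ is first-order with variables $v_1,\dots,v_k$. We may assume that each relation $R$ of arity $s$ occurs only as $R(v_1,\dots,v_s)$. Indeed, we can reserve the first variables for this purpose and replace $R(u_1,\dots,u_s)$ by
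$$\exists v_1\cdots\exists v_s\Big(\bigwedge_j v_j=u_j\wedge R(v_1,\dots,v_s)\Big).$$
Equalities are then replaced by double inclusions.

Let $B=2^{k+1}$ and $K=K_{\{0,\dots,2^k-1\}}$. Encode a tuple $(A_1,\dots,A_k)\in\mathcal P(\mathbb N)^k$ by
$$\sum_{n\ge0}\Big(\sum_{i\,:\,n\in A_i}2^{i-1}\Big)B^{-n-1}.$$
This is a bijection onto $K$. Consider the following sets of codes:

- $C_{ij}$, the codes of tuples with $A_i\subseteq A_j$;
- $W_i$, the codes of tuples with $A_i=\emptyset$;
- $U_i$, the codes of tuples with $A_j=\emptyset$ for all $j\neq i$.

Each is of the form $K_D$ with $0\in D$. By Lemmas 4 and 5, we can add variables and inclusions that force these sets and $K$.

Adding an element of $W_i$ to an element of $U_i$ gives the code of the tuple obtained by filling in coordinate $i$. So for $S\subseteq K$, the term
$$\mathrm{Cyl}_i(S)=\big((S-U_i)\cap W_i\big)+U_i$$
denotes the codes of the tuples that agree, outside coordinate $i$, with some tuple coded in $S$.

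Take a fresh variable $X_R$ for each relation $R$, and translate formulas into terms:
$$\begin{aligned}
t(v_i\subseteq v_j)&=C_{ij}, & t(R(v_1,\dots,v_s))&=\mathrm{Cyl}_{s+1}\cdots\mathrm{Cyl}_k(X_R\cap K),\\
t(\neg\psi)&=K\setminus t(\psi), & t(\psi\wedge\psi')&=t(\psi)\cap t(\psi'),\\
t(\exists v_i\,\psi)&=\mathrm{Cyl}_i(t(\psi)).
\end{aligned}$$
For every value of $X_R$, the set $t(R(v_1,\dots,v_s))$ encodes a relation on the first $s$ coordinates, and every such relation arises in this way. By induction, $t(\psi)$ is the set of codes of the tuples satisfying $\psi$ under these relations. It remains to add the inclusion $K\subseteq t(\varphi)$. ∎

*Proof of Theorem 1.* Hardness follows from Proposition 2, Lemma 3 and Proposition 1.

For membership, code vertices, pairs of vertices, histories and plays by subsets of $\mathbb N$. A memoryless profile is then a single subset of $\mathcal P(\mathbb N)$. Being a profile, satisfying the condition of Lemma 1 and meeting the constraint are all expressible in second-order arithmetic, uniformly in the instance. ∎

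**Corollary 1.** *One can construct an acyclic reachability timed game with two players and three clocks that has a memoryless SPE with gain profile $01$ if and only if the continuum hypothesis holds. If ZFC is consistent, it neither proves nor refutes the existence of such an SPE.*

*Proof.* The continuum hypothesis holds exactly when $\mathcal P(\mathbb N)$ has a linear order in which every element has countably many predecessors. Under the hypothesis, take an order of type $\omega_1$. Conversely, in such an order any subset of size $\aleph_1$ is cofinal, so $\mathcal P(\mathbb N)$ is a union of $\aleph_1$ countable sets.

Pairs and countable sequences of subsets of $\mathbb N$ are coded by single subsets, so this statement is $\Sigma^2_1$. Apply the reduction, whose correctness was proved in ZFC. The last claim is the theorem of Gödel and Cohen on the independence of the continuum hypothesis [12]. ∎

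## 5 Games with fewer clocks

In this section we show that the boundary of decidability lies between one and two clocks.

### 5.1 Two clocks

**Theorem 2.** *The memoryless constrained existence problem is undecidable for acyclic games with two players, two clocks and prescribed gain profile $01$. It remains so when the SPE must belong to any fixed class of memoryless profiles containing the piecewise affine ones.*

In Section 4, the third clock let us check several conditions on a pair of reals without letting time pass. We now obtain a weaker form of this from tests that have both a positive and a negative transition.

Let $P$ be an $x$-variable and $Q$ a $y$-variable. Consider the chain
$$\exists\xrightarrow{[x=1;\{x\}]}\exists\xrightarrow{[y<1;\emptyset]}\text{test},$$
where the test has transitions $[y<1;\{y\}]$ to $P$ and $[y<1;\{x\}]$ to $Q$. From $\hat a$, the test is entered at $(x,y)=(b,1-a+b)$ for any $b\in[0,a)$. Depending on which transition is positive and which is negative, the chain defines one of the sets
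$$\begin{aligned}
R^+(P,Q)&=\{a:\exists b\in[0,a),\ P\cap[b,a)\ne\emptyset\ \text{ and }\ Q\cap[1-a+b,1)=\emptyset\},\\
R^-(P,Q)&=\{a:\exists b\in[0,a),\ P\cap[b,a)=\emptyset\ \text{ and }\ Q\cap[1-a+b,1)\ne\emptyset\}.
\end{aligned}$$
Give $P$ and $Q$ *companion* variables $P'$ and $Q'$ of the same kinds, with the *companion constraints* $P\subseteq\mathrm{Lim}(P')$ and $Q\subseteq\mathrm{Lim}(Q')$. Put
$$\alpha_Q=1-\sup\big(\{0\}\cup(Q'\cap[0,1))\big),\qquad\mathrm{Shift}_Q(P)=R^+(P,Q')\cap R^-(P',Q).$$

**Lemma 6.**

1. *Under the companion constraints, if $a\in\mathrm{Shift}_Q(P)$ then $\alpha_Q>0$ and $a-\alpha_Q\in P$.*
2. *Let $\Gamma=\{0,\frac1N,\frac2N,\dots,1\}$, $P\subseteq\Gamma$ and $\alpha\in\Gamma\setminus\{0\}$. Set*
$$P'=[0,1]\cap\bigcup_{p\in P}(p-\tfrac1N,p),\qquad Q=\{1-\alpha\},\qquad Q'=[0,1-\alpha).$$
*Then the companion constraints hold, and $\mathrm{Shift}_Q(P)$ contains every $a\in\Gamma$ with $P\cap[a-\alpha,a]=\{a-\alpha\}$.*

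*Proof.* (1) Let $b_1$ witness $a\in R^+(P,Q')$, and take $p\in P\cap[b_1,a)$. Since $Q'$ misses $[1-a+b_1,1)$, we have $1-\alpha_Q\le1-a+b_1$. Thus $p\ge b_1\ge a-\alpha_Q$.

Let $b_2$ witness $a\in R^-(P',Q)$, and take $q\in Q\cap[1-a+b_2,1)$. Since $q\in\mathrm{Lim}(Q')$, we have $q\le1-\alpha_Q$, so $b_2\le a-\alpha_Q$. Since $p\in\mathrm{Lim}(P')$, $p<a$ and $P'$ misses $[b_2,a)$, we have $p\le b_2$. Hence $p=a-\alpha_Q$, and $\alpha_Q>0$.

(2) The companion constraints are immediate, and $b=a-\alpha$ is a witness for both sets. ∎

*Proof of Theorem 2.* Consider finite systems of equations $u+v=w$ and $\mathrm{lcm}(u,v)=w$ over the positive integers, with a distinguished unknown $e$ that must equal $1$. Their solvability is undecidable, by a classical argument going back to Tarski and J. Robinson. Equality is expressed by $\mathrm{lcm}(u,u)=v$, squaring by $u^2+u=\mathrm{lcm}(u,u+1)$, and multiplication by $(u+v)^2=u^2+v^2+2uv$. So these systems express all polynomial equations over the positive integers, whose solvability is undecidable [16].

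Given such a system, take an $x$-variable $Z$. For each unknown $u$, take $x$-variables $S_u,E_u,O_u$ and a $y$-variable $Q_u$. Give all of them companions. Write $\mathrm{Shift}_u$ and $\alpha_u$ for $\mathrm{Shift}_{Q_u}$ and $\alpha_{Q_u}$, and put $M_u=E_u\cup O_u$. By Lemma 2, a two-clock circuit expresses the companion constraints together with the following:

- (a) $Z\subseteq\{0\}$, and $S_u\subseteq\mathrm{Shift}_u(Z)$ for each $u$;
- (b) $1\in M_u$, $O_u\subseteq\mathrm{Shift}_u(E_u)$ and $E_u\subseteq\{0\}\cup\mathrm{Shift}_u(O_u)$ for each $u$;
- (c) $M_u\subseteq M_e$ for each $u$;
- (d) $S_w\cap\mathrm{Shift}_v(S_u)\ne\emptyset$ for each equation $u+v=w$;
- (e) $M_w=M_u\cap M_v$ for each equation $\mathrm{lcm}(u,v)=w$.

Suppose that these constraints hold. By (b) and Lemma 6(1), $\alpha_u>0$, and subtracting $\alpha_u$ from a positive element of $M_u$ gives an element of $M_u\subseteq[0,1]$. Repeated subtraction must end at $0$. Since $1\in M_u$, it follows that $M_u=\alpha_u\mathbb N\cap[0,1]$.

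By (c), $n_u=\alpha_u/\alpha_e$ is a positive integer, and $n_e=1$. By (a), $S_u\subseteq\{\alpha_u\}$, so (d) gives $n_u+n_v=n_w$. Since $1$ is a common multiple of $\alpha_u$ and $\alpha_v$, the least positive element of $M_u\cap M_v$ is $\mathrm{lcm}(n_u,n_v)\,\alpha_e$. So (e) gives $\mathrm{lcm}(n_u,n_v)=n_w$, and $(n_u)$ is a solution.

Conversely, let $(n_u)$ be a solution, let $N$ be a common multiple of its entries, and put $\alpha_u=n_u/N$. Take $Z=\{0\}$ and $S_u=\{\alpha_u\}$. Let $E_u$ and $O_u$ be the even and odd multiples of $\alpha_u$ in $[0,1]$. Choose the $Q_u$ and all companions as in Lemma 6(2). That lemma gives the constraints involving companions or $\mathrm{Shift}$, and the others are immediate. This interpretation is semilinear.

By Proposition 1, a solvable system yields a game with a piecewise affine SPE of gain profile $01$. An unsolvable one yields a game with no memoryless SPE of that gain profile. ∎

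### 5.2 One clock

**Theorem 3.** *With one clock, the memoryless constrained existence problem is NP-complete. Hardness holds for acyclic games with two players.*

By Example 1, we cannot use the region game. Instead we replace each interval of clock values by polynomially many copies.

Let $0=c_0<\dots<c_m$ list $0$ and the constants of the automaton. The *segments* are the singletons $\{c_j\}$ and the open intervals $(c_0,c_1),\dots,(c_m,\infty)$. Every guard has a constant truth value on each segment. Put
$$M=|L|(m+1)(|L|+2),\qquad N=M(M+1)(|\Pi|+2).$$

Let $r$ assign a number $r_J\in\{1,\dots,|L|+1\}$ to each open segment $J$. Replace $J$ by $r_J$ consecutive *layers* of $N$ abstract points each. Replace each singleton segment by one layer with one point. The layers are linearly ordered, and we write $t\preceq t'$ if the layer of $t$ is not after that of $t'$.

The finite game $\mathcal G_r$ has vertices $(\ell,t)$, with owners and targets given by $\ell$, and initial vertex $(\ell_0,0)$. A transition from $\ell$ to $\ell'$ can be taken from $(\ell,t)$ at any point $t'\succeq t$ whose segment satisfies its guard. It leads to $(\ell',0)$ if it resets the clock, and to $(\ell',t')$ otherwise.

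**Proposition 3.** *A one-clock reachability timed game has a memoryless SPE with gain profile $p$ if and only if some $\mathcal G_r$ has one.*

The proof is in Appendix A.

*Proof of Theorem 3.* Each $\mathcal G_r$ has polynomial size. Guess $r$ and a memoryless profile of $\mathcal G_r$. Compute its gains and the live vertices by graph search, then check the constraint and the condition of Lemma 1.

For hardness, view a CNF formula as a one-clock circuit in which every transition is unguarded and resets the clock. A universal gate leads to one existential gate per clause. Each of these leads to one test per literal, which has a positive or negative transition to its variable according to the sign of the literal. The circuit is satisfiable exactly when the formula is, and Proposition 1 applies. ∎

### 5.3 Zenoness and other variants

Our lower bounds do not rely on Zeno behaviors. In the games of Proposition 1, every play reaches a sink after a bounded number of moves, and time diverges there.

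They also do not rely on requiring a player to lose. Add a third player who owns no location and whose target is $s_{01}$. The SPEs are unchanged, and the constraint becomes that Player 3 wins.

We leave open the exact degree of undecidability with two clocks. We have not addressed randomized strategies, or the existence of a memoryless SPE when no constraint is placed on its gain profile.

## A Proofs of Section 5

This appendix proves the two implications of Proposition 3. We denote the timed game by $\mathcal G$.

### A.1 From a finite game to the timed game

Fix any $r$. Cut each open segment $J$ into $r_J$ consecutive nonempty intervals without a greatest element. Map the $j$-th interval onto the $j$-th layer of $J$ so that every point of the layer has a cofinal preimage in the interval. Map each constant to its own point. The resulting map $f$ satisfies $f([a,\infty))=\{t:t\succeq f(a)\}$.

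Extend it to vertices by $f(\ell,a)=(\ell,f(a))$. Then $f$ is surjective, preserves owners, targets and the initial vertex, and satisfies
$$f(\mathrm{Succ}(v))=\mathrm{Succ}(f(v)).\tag{1}$$
In particular, every vertex of $\mathcal G_r$ has a successor, and the histories of $\mathcal G_r$ from its initial vertex are exactly the images of those of $\mathcal G$.

Let $\tau$ be a memoryless SPE of $\mathcal G_r$. By (1), we can choose $\sigma(v)\in\mathrm{Succ}(v)$ with $f(\sigma(v))=\tau(f(v))$. Then $g^\sigma(v)=g^\tau(f(v))$ for all $v$. Since $f$ maps live vertices to live vertices, Lemma 1 shows that $\sigma$ is an SPE. It has the same gain profile as $\tau$.

### A.2 From the timed game to a finite game

Let $\sigma$ be a memoryless SPE of $\mathcal G$.

**Choice of $r$.** Every increasing bijection of $\mathbb R_{\ge0}$ fixing the constants induces an automorphism of $\mathcal G$. Hence whether $(\ell,a)$ is live depends only on $\ell$ and the segment of $a$.

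Suppose that Player $i$ owns $\ell$ and that the vertices $(\ell,a)$ with $a\in J$ are live. For $a\le a'$ in $J$, the vertex $\sigma(\ell,a')$ is also a successor of $(\ell,a)$. Since $\ell$ is not a target of Player $i$, Lemma 1 gives
$$g_i^\sigma(\ell,a')=g_i^\sigma(\sigma(\ell,a'))\le g_i^\sigma(\ell,a).$$
So this gain changes at most once along $J$. We can therefore cut each open segment $J$ into $r_J\le|L|+1$ consecutive nonempty intervals, called *cells*, on each of which the owner's gain is constant for every location that is live on $J$. Singleton segments are also cells.

This defines $r$, and we identify the cells with the layers of $\mathcal G_r$, in order. The *color* of a vertex, in either game, is its location together with its cell or layer. There are at most $M$ colors. We use three facts.

- **(F1)** If $v\to v'$ is an edge of $\mathcal G$, then $\mathcal G_r$ has an edge from every vertex with the color of $v$ to every vertex with the color of $v'$.
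- **(F2)** If $w\to w'$ is an edge of $\mathcal G_r$, then every vertex of $\mathcal G$ with the color of $w'$ has a predecessor with the color of $w$.
- **(F3)** If $w$ is live in $\mathcal G_r$, then every vertex of $\mathcal G$ with its color is live.

Fact (F1) follows from the definition of $\preceq$. For (F2), let $w=(\ell,t)$ and let the transition be taken at $t'\succeq t$. Let $a'$ be the required clock value if there is no reset, and any value in the cell of $t'$ otherwise. Choose $a\le a'$ in the cell of $t$, taking $a=a'$ if the two cells coincide. Then $(\ell,a)$ is a suitable predecessor. For (F3), lift a history along $f$, and use that liveness in $\mathcal G$ depends only on the location and the segment.

**Selection of representatives.**

**Lemma 7.** *There are a set $U$ of at most $N$ vertices of $\mathcal G$, containing a vertex of every color, and a map $\theta:U\to U$ such that for every $u\in U$:*

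1. *$\theta(u)$ has the color of $\sigma(u)$;*
2. *the orbits of $u$ under $\theta$ and under $\sigma$ visit the same target sets.*

*Proof.* Start with $U=\emptyset$. While some color is missing, take a vertex $u_0$ of that color, and let $u_0u_1\cdots$ be its orbit under $\sigma$. We choose an index $s\ge1$ and a vertex $u_*$ as follows.

- If the orbit meets $U$ or repeats a vertex, let $s$ be the first index at which this happens, and put $u_*=u_s$.
- Otherwise, choose $j$ such that the color of $u_j$, and every target set visited from $u_j$ on, occur infinitely often. Choose $s>j$ such that $u_s$ has the color of $u_j$ and $u_j\cdots u_{s-1}$ visits all these target sets. Put $u_*=u_j$.

Add the distinct vertices $u_0,\dots,u_{s-1}$ to $U$. Set $\theta(u_n)=u_{n+1}$ for $n<s-1$, and $\theta(u_{s-1})=u_*$. Both properties hold.

We now shorten this list. Mark $u_0$, mark $u_*$ if it is in the list, and mark the last vertex of the list in each target set that it meets. Suppose that a block of consecutive unmarked vertices contains two vertices of the same color, $u$ before $u'$. Delete the vertices from $u$ up to but excluding $u'$, and redirect the predecessor of $u$ to $u'$.

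This preserves property 1. The listed vertices on any $\theta$-orbit form a suffix of the list. Such a suffix meets a target set exactly when it contains the vertex marked for that set, so property 2 is preserved too.

When no deletion is possible, there are at most $|\Pi|+2$ marked vertices, each followed by at most $M$ unmarked ones. There are at most $M$ rounds, so $|U|\le M(M+1)(|\Pi|+2)=N$. ∎

**Construction of $\tau$.** A color over a singleton segment has exactly one vertex in each game, and that of $\mathcal G$ belongs to $U$. Any other color has $N$ vertices in $\mathcal G_r$, and between $1$ and $N$ in $U$. So there is a color-preserving surjection $\kappa$ from the vertices of $\mathcal G_r$ onto $U$. Choose a map $\iota$ with $\kappa\circ\iota=\mathrm{id}_U$, and set
$$\tau=\iota\circ\theta\circ\kappa.$$
The vertex $\tau(w)$ has the color of $\sigma(\kappa(w))$, so it is a successor of $w$ by (F1). Since $\kappa\circ\tau=\theta\circ\kappa$, Lemma 7 gives
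$$g^\tau(w)=g^\sigma(\kappa(w))\qquad\text{for all }w.\tag{2}$$
As $\kappa$ maps the initial vertex to the initial vertex, $\tau$ has the gain profile of $\sigma$.

**Proof that $\tau$ is an SPE.** Let $w$ be a live vertex of Player $i$, and let $w'$ be a successor with $g_i^\tau(w')=1$. By (F2), $\kappa(w')$ has a predecessor $v$ with the color of $w$. By (F3), $v$ is live, so (2) and Lemma 1 give $g_i^\sigma(v)=1$. The vertices $v$ and $\kappa(w)$ have the same color, so $g_i^\sigma(\kappa(w))=1$ by the choice of the cells. By (2), $g_i^\tau(w)=1$. Lemma 1 now shows that $\tau$ is an SPE, which completes the proof of Proposition 3. ∎
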